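# Scheduling Unweighted 2-Split Intervals: A 2.1-Approximation and a Θ(log R) Randomized Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A $t$-split interval is a union of at most $t$ segments of the real line. Given $n$ such intervals, we want to select as many pairwise disjoint ones as possible. For $t=2$, Shapira's thesis gave an $O(\min(\log R,\log n))$-approximation, where $R$ is the ratio between the longest and the shortest segment. Bar-Yehuda et al. later obtained the ratio 4.

We give a deterministic polynomial time 2.1-approximation for this unweighted problem, with no restriction on the segment lengths. For fixed $t\ge3$ and $\varepsilon>0$, the same algorithm has ratio $t+\varepsilon$.

In the online case, with segment lengths in a known range $[1,R]$, $R\ge2$, we give a randomized algorithm that is $O(t\log R)$-competitive against an oblivious adversary. This is optimal up to a constant factor when $t\ge 2$ is fixed, and also when $R\le 2^t$. For $t=2$ it closes the gap between $\Omega(\log R)$ and $O(\log^2R)$ left open in the thesis.

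## 1 Introduction

### 1.1 Problem Statement

The input is a collection $V$ of $n$ *$t$-split intervals*, called *intervals* for short. Each is given explicitly as a nonempty union of at most $t$ disjoint closed segments. The intersection graph of $V$ is a *$t$-split interval graph*, and we seek a maximum independent set (IS) in it. Throughout, $t\ge2$, and our main interest is in $t=2$.

### 1.2 Motivation

A 2-split interval describes a client who holds a resource, pauses once, and then resumes, as in video-on-demand [17]. It also describes two paired stretches of an RNA molecule [7].

In such applications one long segment may contain many short ones. A single selected interval can then block arbitrarily many intervals of an optimal solution, and the usual analysis of local search breaks down.

### 1.3 Related Work

**IS in split interval graphs.** Shapira [17] showed that the problem is APX-hard for $t=2$ and gave the logarithmic approximation above. Bar-Yehuda, Halldórsson, Naor, Shachnai and Shapira [5] obtained the ratio $2t$, also with weights, by rounding a linear program. For unrestricted 2-split intervals we know of no published polynomial time algorithm with ratio below 4, even without weights. Kaiser's piercing theorem [14] implies that the value of the unweighted linear program is within a factor 3 of the optimum, but its topological proof gives no efficient algorithm.

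**Local search.** Exchanges of bounded size give the ratio $k/2+\varepsilon$ in $(k+1)$-claw free graphs [11, 13]. This yields $2+\varepsilon$ for *proper* 2-split intervals, where no segment properly contains another. Weighted exchanges were studied by Arkin and Hassin [1].

Wang, Yu and Yu [18] analyze weighted exchanges by unfolding a comparison graph of degree three into a tree and splitting each weight into transfers and a residual. Our Lemma 3.4 uses their projection argument and their decomposition, adapted to unbounded degrees.

**Quadratic potentials.** Quadratic programs for IS go back to Motzkin and Straus [16]. Hajiaghayi and Mittal [10] combine a quadratic potential, coordinate ascent and the round-or-cut method [6] to obtain the ratio $(1/4+o(1))k$ for $k$-set packing, and they extend this ratio to $(k+1)$-claw free graphs. Our potential has the same form as theirs, with a penalty that depends on the interval. We use it to choose the weights for a local search.

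**Online scheduling.** The lower bound $\Omega(\log R)$ follows from Awerbuch et al. [3]. The best earlier upper bound for $t=2$ that we know of is $O(\log^2R)$ [17]. Bachmann, Halldórsson and Shachnai [4] study the online problem for general $t$. Our algorithm uses exponential prices, as in [2], followed by online coloring and a random choice of color, as in [8].

### 1.4 Main Results

- For unweighted 2-split intervals we give a deterministic polynomial time algorithm with ratio 2.1. For fixed $t\ge3$ and $\varepsilon>0$ its ratio is $t+\varepsilon$ (Theorem 3.1).
- When segment lengths lie in a known range $[1,R]$, we give a randomized online algorithm that is $10t\log(R+4)$-competitive against an oblivious adversary, for any arrival order (Theorem 4.1).
- We complement the known bound $\Omega(\log R)$ with a lower bound of $\Omega(t\log R)$ for $2\le R\le2^t$ (Theorem 4.2).

The offline algorithm keeps a fractional guess of the optimum. The guess predicts how many optimal intervals each interval would block, and a local search is run with weights that reflect this prediction. If its output is small, we obtain a linear inequality that refutes the guess.

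### 1.5 Organization of this Work

Section 2 sets up the notation. Section 3 treats the offline problem and Section 4 the online problem. Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Performance Measures

Let $OPT$ be the size of a maximum IS. An offline algorithm has *ratio* $\rho$ if it always returns an IS of size at least $OPT/\rho$.

Online, we use the *complete information model* of [17]. All segments of an interval are revealed when it arrives, and the interval is accepted or rejected at once and irrevocably. A randomized algorithm is *$c$-competitive* if there is a constant $\alpha$ such that its expected gain is at least $OPT/c-\alpha$ on every fixed input sequence.

Logarithms are to base 2 unless another base is shown.

### 2.2 Graph-theoretic Definitions

Let $N[v]$ be the set of intervals that meet $v$, including $v$, and let $N[X]=\bigcup_{v\in X}N[v]$. For $y\in\mathbb R^V$ we write $y(X)=\sum_{v\in X}y_v$ and $|y|=y(V)$. The incidence vector of a set $O$ is $\mathbf 1_O$.

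Let $E(u)$ be the set of right endpoints of the segments of $u$, and let $E=\bigcup_uE(u)$. The polytope
$$P=\Big\{x\ge0:\ \sum_{v\ni p}x_v\le1\ \text{ for all }p\in E\Big\}$$
contains $\mathbf 1_O$ for every IS $O$. Define the linear function
$$\ell_v(y)=\sum_{u\in V}y_u\,|E(u)\cap v| .$$
The following counting argument is the one behind [5].

**Observation 2.1** *For every $x\in P$ we have $x(N[v])\le t+\ell_v(x)$ for all $v$, and $\sum_vx_v\ell_v(x)\le t|x|$.*

**Proof:** When two segments meet, one contains the right endpoint of the other. So each $u\in N[v]$ contains a point of $E(v)$, or has a point of $E(u)$ in $v$. This gives the first bound. For the second,
$$\sum_vx_v\ell_v(x)=\sum_ux_u\sum_{p\in E(u)}\sum_{v\ni p}x_v\le t|x|.\qquad∎$$

### 2.3 The Ellipsoid Method

We use the central-cut ellipsoid method [9, Theorem 3.2.1] in the following form. Let $K\subseteq[0,1]^n$ be closed and convex, and let $0<\nu<1$. The method queries rational points. Suppose that each query is answered by a linear inequality that holds on $K$ and fails at the query point. Then the method ends with an ellipsoid of volume less than $\nu$ that contains $K$.

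The number of queries and their encoding lengths are polynomial in $n$ and $\log(1/\nu)$. The running time is polynomial in these quantities and in the lengths of the answers.

## 3 The Offline Problem

### 3.1 The Balance-and-Exchange Algorithm

Put
$$\rho_2=\frac{5000}{2389}<2.093,\qquad \rho_t=t\quad(t\ge3).$$
Fix $0<\delta<1/(13\rho_t)$ with $1/\delta$ an integer, and let $\eta=\delta/(6tn)$.

Given a guess $x\in P$, we associate with each interval $v$ an affine function $a_v$. For $t\ge3$ it is
$$a_v(y)=2t+2\ell_v(y).$$

For $t=2$ we need one more term. Let $p\in E$ lie in a segment $s$ of $v$. Denote by $C(v,p)$ the set of intervals having a segment that contains $p$ and ends no later than $s$. Among the sets $C(v,p)$, $p\in E\cap v$, let $C_v$ be one with the largest $x$-value. Define
$$a_v(y)=5+2\ell_v(y)-y(C_v).$$

In both cases let $H_v=a_v(x)+x(N[v])$. For weights $\theta\in\mathbb R_{\ge0}^V$, the *load* of $v$ is
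$$c_v(\theta,y)=a_v(y)\,\theta_v+\sum_{u\in N[v]}\theta_uy_u .$$

The first procedure chooses weights under which all intervals of positive weight have load close to 1. The second is a local search with these weights.

```
Balance(x):
  V' ← {v : x_v ≥ δ|x|/n}.
  For v in V', let θ_v be 1/H_v rounded down to a multiple of η.
  For all other v, let θ_v = 0.
  While one of the following rules applies to some v in V', apply it:
    If c_v(θ,x) < 1 − δ, increase θ_v by η.
    If c_v(θ,x) > 1 + δ and θ_v > 0, decrease θ_v by η.
  Return θ.

Exchange(θ):
  S ← ∅.
  While there is an IS X ⊆ {v : θ_v > 0} with |X| ≤ 5/δ
        and θ(X) > θ(N[X] ∩ S):
    S ← (S \ N[X]) ∪ X.
  Return S.
```

The resulting $\theta$ and $S$ define a linear inequality in $y$:
$$6\sum_u\theta_uy_u\ \le\ \sum_{v\in S}c_v(\theta,y)+5\delta|y| .\tag{3.1}$$
We will show that every IS satisfies (3.1), and that $S$ is large if the guess $x$ satisfies it.

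```
Balance-and-Exchange (BE):
  For k = 1 to n:
    Run the ellipsoid method with ν = δ^n/n!. On a query x:
      If x ∉ P or |x| < (1 − δ)k, answer with the violated inequality.
      Otherwise:
        Compute the functions a_v.
        θ ← Balance(x);  S ← Exchange(θ).
        If (3.1) fails at y = x, answer with (3.1).
        Otherwise record S and proceed to the next k.
  Output the largest recorded set.
```

**Theorem 3.1** *For fixed $t\ge2$ and $\delta$, BE runs in deterministic polynomial time and returns an IS of size at least $(1/\rho_t-13\delta)\,OPT$. In particular, it has ratio 2.1 for $t=2$ and $\delta=10^{-4}$. For $t\ge3$ and any $\varepsilon>0$, it has ratio $t+\varepsilon$ when $\delta$ is small enough.*

The proof rests on three lemmas, which deal with the functions $a_v$ and with the two procedures.

### 3.2 The Coefficients

**Lemma 3.2** *For every $x\in P$:*

*(i) $a_v(\mathbf 1_O)\ge\max\{5,\ 2|N[v]\cap O|\}$ for every $v$ and every IS $O$;*

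*(ii) $4\le a_v(x)\le5tn$ for every $v$;*

*(iii) $6\sum_vx_v/H_v\ge|x|/\rho_t$.*

**Proof:** (i) The number $L=\ell_v(\mathbf 1_O)$ is an integer, and $|N[v]\cap O|\le t+L$ by Observation 2.1. This settles the case $t\ge3$.

For $t=2$, the members of $C_v$ share a point, and each has a right endpoint in $v$. Hence $|C_v\cap O|\le\min\{1,L\}$, and $a_v(\mathbf 1_O)\ge\max\{5,4+2L\}$.

(ii) This follows from $0\le\ell_v(x)\le tn$ and $0\le x(C_v)\le1$.

(iii) For $t\ge3$, Observation 2.1 gives $H_v\le3t+3\ell_v(x)$, and therefore $\sum_vx_vH_v\le6t|x|$. By the Cauchy–Schwarz inequality, $\sum_vx_v/H_v\ge|x|/(6t)$.

Now let $t=2$, and put $z_v=1-x(C_v)\in[0,1]$. By Observation 2.1,
$$H_v\le6+z_v+3\ell_v(x).\tag{3.2}$$
We claim that every nondecreasing function $f:[0,1]\to\mathbb R_{\ge0}$ satisfies
$$\sum_vx_v\,\ell_v(x)\,f(z_v)\le2|x|\int_0^1f(z)\,dz.\tag{3.3}$$

Fix $p\in E$. List the intervals containing $p$ as $v_1,v_2,\dots$, sorted by the right endpoint of the segment that contains $p$. Let $\sigma_0=0$ and $\sigma_i=x_{v_1}+\dots+x_{v_i}\le1$. Since $v_1,\dots,v_i\in C(v_i,p)$, we have $z_{v_i}\le1-\sigma_i$. Thus
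$$\sum_{v\ni p}x_vf(z_v)\le\sum_i(\sigma_i-\sigma_{i-1})f(1-\sigma_i)\le\int_0^1f(z)\,dz .$$
Multiplying by $x_u$ and summing over $u$ and $p\in E(u)$ proves (3.3).

Take $\varphi(z)=(23+2z)/300$. For $H>0$ we have $1/H\ge2\varphi-H\varphi^2$. Combining this with (3.2), and with (3.3) for $f=\varphi^2$, gives
$$\sum_v\frac{x_v}{H_v}\ \ge\ \sum_vx_v\,\psi(z_v)-6|x|\int_0^1\varphi(z)^2\,dz,$$
where $\psi(z)=2\varphi(z)-(6+z)\varphi(z)^2$.

The function $\psi$ is concave on $[0,1]$, because $\varphi$ is affine and $(6+z)\varphi(z)^2$ is a polynomial with positive coefficients. Moreover,
$$\psi(0)=\frac{10626}{90000},\qquad\psi(1)=\frac{10625}{90000},\qquad6\int_0^1\varphi(z)^2\,dz=\frac{25^3-23^3}{90000}=\frac{3458}{90000}.$$
Hence
$$6\sum_v\frac{x_v}{H_v}\ge6\cdot\frac{10625-3458}{90000}\,|x|=\frac{2389}{5000}\,|x|.\qquad∎$$

### 3.3 Balancing the Weights

**Lemma 3.3** *For $x\in P$ with $|x|>0$, Balance stops in polynomial time. Its output satisfies $\theta\in[0,1]^V$, $c_v(\theta,x)\le1+\delta$ whenever $\theta_v>0$, and*
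$$(1+\delta)\sum_vx_v\theta_v\ \ge\ \sum_v\frac{x_v}{H_v}-\delta|x| .$$

**Proof:** Write $a_v$ for $a_v(x)$ and $c_v$ for $c_v(\theta,x)$. Consider
$$F(\theta)=\sum_vx_v\theta_v(2-c_v)=2\sum_vx_v\theta_v-\sum_vx_va_v\theta_v^2-\sum_v\sum_{u\in N[v]}x_ux_v\theta_u\theta_v .$$

From $\theta_u\theta_v\le(\theta_u^2+\theta_v^2)/2$ we get $F(\theta)\ge\sum_vx_v\theta_v(2-H_v\theta_v)$. Initially $H_v\theta_v\le1$. Also $H_v\ge4$ and $x(V\setminus V')\le\delta|x|$. So at the start
$$F(\theta)\ \ge\ \sum_vx_v\theta_v\ \ge\ \sum_v\frac{x_v}{H_v}-\eta|x|-\frac{\delta|x|}4\ \ge\ \sum_v\frac{x_v}{H_v}-\delta|x| .\tag{3.4}$$

Adding $\xi$ to $\theta_v$ changes $F$ by
$$x_v\big(2\xi(1-c_v)-\xi^2(a_v+x_v)\big).$$
By Lemma 3.2(ii), $\eta(a_v+x_v)\le\delta$. Each step therefore raises $F$ by at least $x_v\eta\delta\ge\eta\delta^2|x|/n$. The initial value of $F$ is nonnegative, and at all times $F\le\sum_vx_v(2\theta_v-4\theta_v^2)\le|x|/4$. Hence there are at most $n/(4\eta\delta^2)$ steps.

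At the end, every $v$ with $\theta_v>0$ has $1-\delta\le c_v\le1+\delta$. The upper bound gives $\theta_v\le(1+\delta)/4\le1$. The lower bound gives $F(\theta)\le(1+\delta)\sum_vx_v\theta_v$. Since $F$ never decreased, (3.4) completes the proof. ∎

### 3.4 The Exchange Inequality

The next lemma holds in every graph.

**Lemma 3.4** *Let $\theta\in[0,1]^V$, and let $S$ be the output of Exchange. Then every IS $O$ satisfies*
$$\sum_{u\in O}\big(6-|N[u]\cap S|\big)\theta_u\ \le\ \sum_{v\in S}\max\{5,\ 2|N[v]\cap O|\}\,\theta_v+5\delta|O| .$$

**Proof:** Put $j_u=|N[u]\cap S|$. Delete from $O$ every $u$ with $\theta_u=0$ or $j_u\ge6$. This does not decrease the left side or increase the right side. The remaining intervals have $1\le j_u\le5$, since $j_u=0$ would allow the exchange $X=\{u\}$.

Let $B$ be the bipartite graph on disjoint copies of $O$ and $S$, with $u\sim v$ when $u$ meets $v$. Unfold each component of $B$ into its tree of non-backtracking walks from a fixed vertex, and let $T$ be the resulting forest, which may be infinite. Every node of $T$ is a copy of a vertex of $B$ and inherits its weight. It is adjacent to exactly one copy of each neighbor of that vertex.

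For a finite set $X$ of $O$-nodes of $T$, let $\Gamma(X)$ be its neighborhood in $T$, and let
$$g(X)=\theta(X)-\theta(\Gamma(X)).$$

*Step 1: $g(X)\le0$ when $|X|\le5/\delta$.* This is the projection argument of [18, Lemma 3]. Let $n_u$ count the copies of $u\in O$ in $X$, and let $n'_v$ count the copies of $v\in S$ in $\Gamma(X)$. If $u\sim v$, distinct copies of $u$ are adjacent to distinct copies of $v$, so $n'_v\ge n_u$.

The set $X_i=\{u\in O:n_u\ge i\}$ is an IS of size at most $5/\delta$, and $N[X_i]\cap S\subseteq\{v:n'_v\ge i\}$. Since Exchange has stopped,
$$g(X)\le\sum_{i\ge1}\big(\theta(X_i)-\theta(N[X_i]\cap S)\big)\le0 .$$

*Step 2: $g(X)\le\delta|X|$ for every finite $X$.* We use induction on $|X|$. By Step 1 we may assume $|X|>5/\delta$. Both sides are additive over the components of $X\cup\Gamma(X)$, so we may also assume that this set induces a tree.

Root this tree at an $S$-node. Let $v$ be a lowest $S$-node with at least $1/\delta$ descendants in $X$. Each child of $v$ has at most four children, so its subtree contains at most $1+4(1/\delta-1)\le4/\delta$ nodes of $X$.

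Take these subtrees one at a time until they contain at least $1/\delta$ nodes of $X$. Call the set of these nodes $X_1$, and let $X_2=X\setminus X_1$. Then $1/\delta\le|X_1|\le5/\delta$ and $\Gamma(X_1)\cap\Gamma(X_2)\subseteq\{v\}$. Hence
$$g(X)\le g(X_1)+g(X_2)+\theta_v\le0+\delta|X_2|+1\le\delta|X| .$$

*Step 3: transfers and residuals.* For $u\in O$ and $v\in S$ with $u\sim v$, choose a copy $\tilde u\tilde v$ of this edge in $T$. Its *branch* is the component that contains $\tilde u$ after the edge is removed. Define
$$m(u,v)=\sup_X\Big(\theta(X)-\delta|X|-\theta\big(\Gamma(X)\setminus\{\tilde v\}\big)\Big),$$
where $X$ ranges over the finite sets of $O$-nodes in the branch. All copies of the edge have isomorphic branches, so the choice of copy does not matter. Taking $X=\emptyset$ shows that $m(u,v)\ge0$.

The branches at one node $\tilde v$ are disjoint. Applying Step 2 to a union of sets, one from each branch, gives
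$$M_v:=\sum_{u\sim v}m(u,v)\le\theta_v .$$
Let $r_v=\theta_v-M_v\ge0$.

In the definition of $m(u,v)$, let $X$ consist of $\tilde u$ together with nearly optimal sets in the branches that hang from the other neighbors of $\tilde u$. This gives
$$m(u,v)\ \ge\ \theta_u-\delta-\sum_{w\sim u,\ w\ne v}\Big(\theta_w-\sum_{u'\sim w,\ u'\ne u}m(u',w)\Big).$$
The expression in parentheses equals $r_w+m(u,w)$. Rearranging, and averaging over the $j_u$ choices of $v$, we obtain
$$\theta_u-\delta\ \le\ \sum_{w\sim u}m(u,w)+\frac{j_u-1}{j_u}\sum_{w\sim u}r_w .\tag{3.5}$$

*Step 4: summation.* For $j\in\{1,\dots,5\}$ we have $0<6-j\le5$. We also have $(6-j)(j-1)/j\le2$, which is equivalent to $(j-2)(j-3)\ge0$. Multiply (3.5) by $6-j_u$ and sum over $u$:
$$\sum_{u\in O}(6-j_u)\theta_u\ \le\ \sum_{v\in S}\big(5M_v+2|N[v]\cap O|\,r_v\big)+5\delta|O| .$$
The lemma follows because $M_v$ and $r_v$ are nonnegative and sum to $\theta_v$. ∎

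### 3.5 Proof of Theorem 3.1

*Validity of (3.1).* For every IS $O$,
$$\sum_{u\in O}|N[u]\cap S|\,\theta_u=\sum_{v\in S}\theta(N[v]\cap O).$$
Together with Lemmas 3.4 and 3.2(i), this shows that (3.1) holds at $y=\mathbf 1_O$. Hence every answer given in round $k$ is valid for the convex set
$$K_k=\big\{y\in\operatorname{conv}\{\mathbf 1_O: O\text{ is an IS}\}:\ |y|\ge(1-\delta)k\big\}.$$

*A recorded set is large.* Suppose that $S$ is recorded in round $k$ on the query $x$. Then (3.1) holds at $x$, and every member of $S$ has positive weight. By Lemmas 3.3 and 3.2(iii),
$$(1+\delta)|S|\ \ge\ 6\sum_ux_u\theta_u-5\delta|x|\ \ge\ \Big(\frac{1/\rho_t-6\delta}{1+\delta}-5\delta\Big)|x| .$$
Using $(1+\delta)^{-2}\ge1-2\delta$ and $\rho_t\ge2$, we get
$$|S|\ge(1/\rho_t-12\delta)|x|\ge(1/\rho_t-13\delta)k .$$

*A set is recorded in round $k=OPT$.* Let $O^*$ be a maximum IS. The empty set and all singletons are independent, so $K_k$ contains the simplex
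$$(1-\delta)\mathbf 1_{O^*}+\delta\operatorname{conv}\{0,e_1,\dots,e_n\}.$$
This simplex has volume $\delta^n/n!=\nu$. If every query were answered by an inequality, the method would enclose $K_k$ in an ellipsoid of smaller volume, which is impossible.

*Running time.* There are polynomially many queries, and Balance is polynomial by Lemma 3.3. All weights are multiples of $\eta$ in $[0,1]$, so Exchange makes at most $n/\eta$ exchanges. Each is found by examining $n^{O(1/\delta)}$ sets.

Finally, for $t=2$ and $\delta=10^{-4}$ we have $1/\rho_2-13\delta=0.4765>1/2.1$. ∎

## 4 Online Scheduling of Split Intervals

In this section all segment lengths lie in $[1,R]$, and the scheduler knows $t$ and $R$.

### 4.1 The Price-and-Color Algorithm

Partition the line into *cells* $[i,i+1)$, $i\in\mathbb Z$. Let $Z(s)$ be the set of cells met by a segment $s$, so that $|Z(s)|\le R+2$. Each cell $z$ has a price $\pi(z)$, initially zero. The price of an interval $v$ is
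$$\pi(v)=\sum_{s\text{ segment of }v}\ \sum_{z\in Z(s)}\pi(z).$$
Let $K=\lfloor2t\log(R+4)\rfloor$.

```
Price-and-Color (PC):
  Choose j* uniformly at random from {1, ..., K}.
  Upon arrival of an interval v:
    If π(v) > t, reject v.
    Otherwise:
      Mark v, and give it the least color in {1, 2, ...} that is not
        used by an earlier marked interval meeting v.
      Let π0 be the current cell prices.
      For each segment s of v and each z in Z(s),
        add π0(z) + 1/|Z(s)| to π(z).
      Accept v if its color is j*, and reject it otherwise.
```

**Theorem 4.1** *For every arrival order, PC accepts an IS of expected size at least $OPT/(10t\log(R+4))$.*

**Proof:** Each color class is an IS. The marks and colors do not depend on $j^*$. Let $M$ be the set of marked intervals. It suffices to show that $OPT\le5|M|$ and that at most $K$ colors are used.

Marking $v$ raises the sum of all cell prices by at most $\pi(v)+t\le2t$. So the final sum is at most $2t|M|$. A cell meets at most two pairwise disjoint segments of length at least 1. Hence the final prices of the intervals of a maximum IS $O$ sum to at most $4t|M|$. Every unmarked interval has final price above $t$. Therefore $|O\setminus M|\le4|M|$, and $OPT\le5|M|$.

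Next, if $k$ marked intervals meet a cell $z$, then by induction on $k$,
$$\pi(z)\ge\frac{2^k-1}{R+2}.\tag{4.1}$$
Consider the prices at the arrival of an interval $v$ that becomes marked. A segment of an earlier marked interval that meets a segment $s$ of $v$ either lies inside $s$ or contains an endpoint of $s$.

Each segment of the first kind has added at least 1 to the total price of $Z(s)$. So there are at most $\pi(v)\le t$ such segments altogether.

For the second kind, note that the two endpoints of a segment lie in different cells. The prices of the cells holding the at most $2t$ endpoints of $v$, counted once per endpoint, therefore sum to at most $\pi(v)\le t$. By (4.1) and the concavity of the logarithm, the number of earlier marked intervals meeting these cells is at most
$$2t\log\Big(1+\frac{R+2}2\Big)=2t\log(R+4)-2t .$$
Thus $v$ meets at most $K-t<K$ earlier marked intervals, and its color is at most $K$. ∎

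Only the choice of $j^*$ uses $R$. If the scheduler knows only that all lengths are at least 1, it can choose $j^*=j$ with probability proportional to $j^{-1-\varepsilon}$, as in [15, 17]. For fixed $\varepsilon>0$, the proof above then gives the ratio $O((t\log(R+4))^{1+\varepsilon})$.

### 4.2 Lower Bounds

The first bound below is known [3, 17]. We prove both at once, by combining the nested intervals of [3] with a random-pair construction of the kind used for online IS [4, 12].

**Theorem 4.2** *Let $t\ge2$ and $R\ge2$. Every randomized online algorithm has competitive ratio $\Omega(\log R)$. If $R\le2^t$, the ratio is $\Omega(t\log R)$. Both bounds hold even when the intervals arrive in order of their leftmost points.*

**Proof:** We use a set of *tracks*, which are disjoint regions of the real line. We also use $L$ partitions of the tracks into $q$ groups, such that any two groups from different partitions share a track. There are two choices:

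- Take one track, $q=1$ and $L=\lfloor\log_3R\rfloor+1$.
- Take a prime $q\le t/2$ and $L=\min\{q+1,\lfloor\log_3R\rfloor+1\}$. The tracks are the points of the affine plane of order $q$, and the partitions are $L$ of its parallel classes.

We show that the ratio is at least $qL/4$. The first choice then gives $\Omega(\log R)$, which also proves the second bound for $t<4$. For $t\ge4$ there is a prime $q\in[t/4,t/2]$, and the second choice gives $\Omega(t\log R)$ when $R\le2^t$.

*The input.* Start with $N$ disjoint segments of length $3^{L-1}$. Let the children of a segment be its two outer thirds, down to length 1. This is a forest with levels $0,\dots,L-1$. Place a copy of it on every track.

Each node at level $j$ has a *gadget* of $q$ rounds. In round $i$ two intervals arrive. Both occupy the segment of the node on every track in group $i$ of partition $j$. A fair coin then declares one of them *bad* and the other *good*.

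Each of the two intervals also has a new unit segment of its own, outside the tracks, for every later round of the gadget. The intervals of a later round include the corresponding unit segment of every earlier bad interval. Thus a bad interval meets all later intervals of its gadget, while the $q$ good intervals are pairwise disjoint.

Finally, each interval gets a private unit segment to the left of all the above, placed in order of arrival. An interval then has $2q\le t$ segments. The input $\sigma_J$ presents the gadgets of levels $0,\dots,J$ in this order. Its optimum is at least $qN2^J$.

*The gain of an algorithm.* When an interval is accepted, it is bad with probability $1/2$. At most one accepted interval in a gadget is bad. So the expected gain in a gadget is at most twice the probability that the gadget is *used*, meaning that some interval in it is accepted.

Let $p_j$ be the expected fraction of used gadgets at level $j$. It is the same for all inputs $\sigma_J$ with $J\ge j$. The intervals of a node meet all intervals of its descendants, so the used nodes form an antichain. Hence $\sum_jp_j\le1$.

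If the algorithm is $c$-competitive, then averaging over the coins gives, for every $J$,
$$\frac{qN2^J}{c}-\alpha\ \le\ 2N\sum_{j\le J}2^jp_j .$$
Divide by $N2^J$ and sum over $J=0,\dots,L-1$. This gives $qL/c\le4+2\alpha/N$. Letting $N\to\infty$ yields $c\ge qL/4$. ∎

## 5 Summary and Open Problems

For unweighted 2-split intervals we lowered the approximation ratio from 4 to 2.1. We also showed that the randomized competitive ratio in the complete information model is $\Theta(\log R)$ when segment lengths lie in a known range $[1,R]$.

**Open Problems**

- We did not reach the ratio $2+\varepsilon$ that bounded exchanges give on proper instances. In our analysis the excess comes from the constant 5 in Lemma 3.4, which forces the term $z_v$ in (3.2). Can $2+\varepsilon$, or a ratio below 2, be achieved in general?
- The running time of BE is a polynomial of very high degree. A practical algorithm with a comparable ratio would be of interest.
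- For $R$ much larger than $2^t$, we do not know the optimal dependence of the competitive ratio on $t$.

**The Weighted Case** Our results concern cardinality only. Lemma 3.3 is free to assign any interval the weight zero, and the analysis does not extend as it stands to prescribed profits.
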